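# The cost of Bayesian leave-one-out cross-validation from a mean-field approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Leave-one-out cross-validation (LOO) can be scaled to large data by combining a variational approximation with subsampling. We determine how far this approach extends when the number of parameters $d$ grows with the sample size $n$. We study well-conditioned Gaussian linear regression with a random design, and procedures that see only a near-optimal mean-field fit and single-observation log-likelihood values. For $d\ll n\le d^{O(1)}$ and small fixed $\varepsilon$ outside a discrete set, the worst-case number of evaluations needed for error $\varepsilon d$, after one free pass, is $d^{2-2/k+o(1)}$ without adaptivity and $d^{2-2/\lceil k/2\rceil+o(1)}$ with it. Here $k$ is an explicit integer of order $\log(1/\varepsilon)$. With exact posterior draws, $O(\varepsilon^{-2})$ evaluations suffice. When $d$ is proportional to $n$, uniformly consistent estimation of the mean LOO score requires $n^{2-o(1)}$ evaluations. For fixed designs and the exactly optimal mean-field fit, we give a corresponding lower bound on the number of draws.

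## 1. Introduction

The predictive performance of a Bayesian model is often summarized by the LOO estimate of its expected log predictive density,

$$\mathrm{elpd}_{\rm loo}=\sum_{i=1}^n\log p(y_i\mid y_{-i})$$

(Vehtari et al., 2017). General-purpose methods compute it from parameter draws and the values $\ell_i(\theta)=\log p(y_i\mid\theta)$, without using the algebraic form of the model.

Magnusson et al. (2019) make two changes for large data. They take $S$ draws from a Laplace or variational approximation $q$ and correct them by importance sampling. They also estimate the sum from $m$ observations, sampled with probability proportional to size. For a fixed regular model, they show that $\mathrm{elpd}_{\rm loo}/n$ is estimated consistently with $m$ and $S$ held constant, even if $q$ is a mean-field approximation to a correlated posterior.

In that limit the penalty for model complexity, which is of order $d$, disappears after division by $n$. This penalty is what separates LOO from the training fit. We ask how many likelihood evaluations are needed to recover it from a mean-field fit, when the weights, the subsample and the evaluation points may be chosen in any way.

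### 1.1 Earlier work

Magnusson et al. (2020) reduce the subsampling variance with a difference estimator, and again prove consistency for a fixed model. Later work improves the proposal distribution (Paananen et al., 2021; Silva & Zanella, 2022) and diagnoses the Monte Carlo error (Vehtari & Bockting, 2026). The lower bound of Chatterjee & Diaconis (2018) applies to importance sampling, and so leaves open other uses of the same likelihood values.

Our problem is related to estimating functions of a spectrum. For oblivious linear sketches of a $d\times d$ matrix, the Schatten $2k$-norm takes order $d^{2-2/k}$ measurements (Li et al., 2014; Li & Woodruff, 2016), and non-even Schatten norms take $d^{2-o(1)}$ (Yang, 2026). Our non-adaptive exponent has the same origin. Those bounds do not cover adaptive procedures. With adaptive matrix-vector products the cost is governed by polynomial approximation (Dereziński et al., 2026), and a constant number of products suffices at fixed accuracy and conditioning.

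Lower bounds for measurements of individual samples are known for estimating a covariance matrix or its leading eigenvector (Azizyan et al., 2015; Saad-Falcon et al., 2025). The proof closest in outline to ours is that of Liu (2026), who combines moment matching with martingale bounds on matrix products for adaptive single-copy quantum measurements. In our problem a procedure can return to an observation as often as it likes, and it starts from a fit computed on all the data.

### 1.2 Contributions and limitations

We give three results for Gaussian linear regression. First, we find the optimal exponent of the number of evaluations, with and without adaptivity, and the exact accuracies at which it changes. Second, we show that the consistency result of Magnusson et al. (2019) cannot be extended to $d\propto n$ by any procedure using $n^{2-\delta}$ evaluations. Third, we find the optimal exponent of the number of draws for estimating the effective number of parameters.

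The lower bounds are worst-case statements about procedures that use likelihood values. They do not cover direct access to gradients or covariates. The first two results allow the variational variances a small optimization error, while the third uses the exact optimum.

## 2. Leave-one-out cross-validation from a mean-field fit

### 2.1 Estimating the elpd from likelihood values

The model is $y_i\mid\theta\sim N(x_i^\top\theta,1)$ with prior $\theta\sim N(0,I_d)$. Let $X$ have rows $x_i^\top$ and put $H=X^\top X$. The posterior is $N(\bar\theta,(I+H)^{-1})$. The residuals $r$, the mean $\bar\theta$ and the leverages $h_i$ satisfy

$$r=y-X\bar\theta=(I+XX^\top)^{-1}y,\qquad \bar\theta=X^\top r,\qquad h_i=x_i^\top(I+H)^{-1}x_i .$$

Write $\mathrm{plpd}=\sum_i\ell_i(\bar\theta)$. The LOO predictive distribution has variance $1/(1-h_i)$ and residual $r_i/(1-h_i)$, so

$$\mathrm{elpd}_{\rm loo}=\mathrm{plpd}+\frac12\sum_{i=1}^n\Big[\log(1-h_i)-\frac{r_i^2h_i}{1-h_i}\Big].\tag{1}$$

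The effective number of parameters is $p_{\rm eff}=\sum_ih_i=\operatorname{tr}f(H)$, where $f(\lambda)=\lambda/(1+\lambda)$. The optimal mean-field approximation has mean $\bar\theta$ and variances $1/(1+H_{jj})$.

Fix $\kappa>1$. An *instance* is a distribution of the data and of $q$ satisfying the following conditions.

- **(i)** The $x_i$ are independent $N(0,C/n)$, for an unknown $C$ with $0\preceq C\preceq(\kappa-1)I$.
- **(ii)** $y=X\theta_0+e$, where $e\sim N(0,I_n)$ is independent of $(X,\theta_0)$ and $\|\theta_0\|^2\le(\kappa+2)d$. The vector $\theta_0$ may depend on $X$.
- **(iii)** $q=N(\bar\theta,\operatorname{diag}(v))$, and its evidence lower bound (ELBO) is within $\log d$ of the mean-field optimum.

Under (i), the prior and the data have comparable precision, and $\kappa$ bounds the condition number of $I+C$. Under (ii), the likelihood is correctly specified.

A *procedure* receives $q$ and all $n$ values $\ell_i(\bar\theta)$ for free. It then requests $N$ values $\ell_{i_t}(\theta_t)$ and returns an estimate. Randomization and computation are unrestricted. The procedure is *non-adaptive* if the pairs $(i_t,\theta_t-\bar\theta)$ depend only on $v$, the free values $\ell_i(\bar\theta)$ and a random seed.

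The estimator of Magnusson et al. (2019), computed from $q$, is non-adaptive with $N=nS$, since its correction evaluates the joint density at each draw. This remains true with Pareto smoothing or any other reweighting of those draws.

### 2.2 Subsampling estimators

When $d\ll n\le d^{O(1)}$, we show in the appendix that, uniformly over instances,

$$\mathrm{elpd}_{\rm loo}=\mathrm{plpd}-\operatorname{tr}f(C)+o_P(d).\tag{2}$$

We replace $f$ by its best uniform approximation of degree $k$ on $[0,\kappa-1]$. By Chebyshev's formula (Achieser, 1956), the best error for $1/x$ on $[a,b]$ is $\frac{b-a}{2ab}\big(\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\big)^k$. The error for $f$ is therefore

$$\varepsilon_k=\frac{\kappa-1}{2\kappa}\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^k.\tag{3}$$

It remains to estimate $\operatorname{tr}C^j$ for $j\le k$. The free values give $|r_i|$, and

$$\ell_i(\bar\theta+a)-\ell_i(\bar\theta-a)=2r_i\,x_i^\top a.\tag{4}$$

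Two evaluations thus give $\operatorname{sign}(r_i)x_i^\top a$, and $2d$ evaluations recover $x_i$ up to sign. The signs cancel in everything below.

Recover $p$ disjoint groups of $L=\lceil d^{1-2/p}\log d\rceil$ observations, and let $\hat\Sigma_a$ be the average of $nx_ix_i^\top$ in group $a$. We use cycle statistics of the kind introduced by Li et al. (2014) and Kong & Valiant (2017):

$$\operatorname{tr}(\hat\Sigma_1B_1\cdots\hat\Sigma_lB_l),\qquad l\le p.\tag{5}$$

The *non-adaptive estimator* takes $p=k$. It estimates $\operatorname{tr}C^j$ by (5) with $l=j$ and all $B_a=I$.

The *adaptive estimator* takes $p=\lceil k/2\rceil$. It applies (4) to $m=\lfloor\min(n/2,d\log d)\rfloor$ further observations, using the recovered vectors as directions. This gives $x_i^\top\hat Cx_{i'}$ for all recovered pairs, where $\hat C$ is the average of $nxx^\top$ over the further observations. It estimates $\operatorname{tr}C^j$ by (5) with $l=\lceil j/2\rceil$, taking $\lfloor j/2\rfloor$ of the $B_a$ equal to $\hat C$ and any remaining one equal to $I$.

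### 2.3 Asymptotic properties

Let $N_{\rm ad}(\varepsilon)$ be the least $N$ for which some procedure estimates $\mathrm{elpd}_{\rm loo}$ within $\varepsilon d$, with probability at least $2/3$, on every instance. Define $N_{\rm na}(\varepsilon)$ in the same way for non-adaptive procedures.

**Proposition 1.** *Assume (i)–(iii), and let $d\to\infty$ with $n/d\to\infty$ and $n\le d^{O(1)}$. Fix $\varepsilon$ with $\varepsilon_k<\varepsilon<\varepsilon_{k-1}$.*

- *(a) If $k\ge3$, then $N_{\rm na}(\varepsilon)=d^{\,2-2/k+o(1)}$.*
- *(b) If $k\ge5$, then $N_{\rm ad}(\varepsilon)=d^{\,2-2/\lceil k/2\rceil+o(1)}$.*

Adaptivity doubles the polynomial degree that a given exponent allows. The two-stage estimator of Section 2.2 already achieves this, and further stages cannot improve the exponent.

The next result is on the per-observation scale used by Magnusson et al. (2019).

**Proposition 2.** *Assume (i)–(iii), and let $d/n\to\gamma\in(0,\infty)$. For every $\delta>0$ there is $\varepsilon>0$ such that every procedure with $N\le n^{2-\delta}$ has, on some instance, error greater than $\varepsilon n$ with probability at least $1/2-o(1)$.*

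This holds however close $\kappa$ is to one. The exponent is optimal, since $2nd$ evaluations determine (1) exactly.

For the last result we drop (i)–(iii) and let $q$ be the exact mean-field optimum. We count parameter values, each of which reveals all $n$ log-likelihoods.

**Proposition 3.** *Let $d,n,\varepsilon$ be as in Proposition 1, with $k\ge3$. Consider all data sets with $\|H\|\le\kappa-1$ and nonzero residuals, and let $q$ be the exact mean-field optimum.*

- *(a) A non-adaptive choice of $d^{1-2/k+o(1)}$ parameter values suffices to estimate $p_{\rm eff}$ within $\varepsilon d$ with probability tending to one.*
- *(b) For every $\delta>0$, a procedure using at most $d^{1-2/k-\delta}$ adaptively chosen parameter values has, on some such data set, error greater than $\varepsilon d$ with probability at least $1/2-o(1)$. This holds both for $p_{\rm eff}$ and for $\mathrm{elpd}_{\rm loo}$.*

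The proofs are in the appendix.

### 2.4 Computational complexity

Consider the regime of Proposition 1, and suppose that exact posterior draws are available. In this model the Laplace approximation supplies them. For such a draw $\theta$ and a uniform index $i$, the variable $n\{x_i^\top(\theta-\bar\theta)\}^2$ has mean $p_{\rm eff}$ and second moment $3n\sum_ih_i^2=O_P(d^2)$. By (4), error $\varepsilon d$ then costs $O(\varepsilon^{-2})$ evaluations after the free pass. From a mean-field fit, error $o(d)$ costs $d^{2-o(1)}$.

Another natural target is error $O(\sqrt n)$, the order of the usual standard error of $\mathrm{elpd}_{\rm loo}$. If $d=O(\sqrt n)$, the plpd already achieves it, by (2). If $d\ge n^{1/2+\alpha}$ for some $\alpha>0$, it requires $n^{1+2\alpha-o(1)}$ evaluations. Up to factors $n^{o(1)}$ in $d$, a linear-cost procedure therefore meets this target on all instances only when no LOO correction is needed to meet it.

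## 3. A numerical example

Table 1 evaluates the exponents for $\kappa=100$. The entries are computed from (3) and involve no simulation.

| $\varepsilon$ | $k$ | Evaluations, non-adaptive | Evaluations, adaptive | Parameter values |
|---|---|---|---|---|
| 0.20 | 5 | $d^{8/5}$ | $d^{4/3}$ | $d^{3/5}$ |
| 0.10 | 8 | $d^{7/4}$ | $d^{3/2}$ | $d^{3/4}$ |
| 0.05 | 12 | $d^{11/6}$ | $d^{5/3}$ | $d^{5/6}$ |
| 0.01 | 20 | $d^{19/10}$ | $d^{9/5}$ | $d^{9/10}$ |

*Table 1. Optimal costs in Propositions 1 and 3, up to factors $d^{o(1)}$.*

## 4. Conclusions

Mean-field and Laplace approximations both give consistent LOO estimates for a fixed regular model. They differ sharply once the complexity penalty must be recovered in a growing model. In well-conditioned linear regression, exact draws give the penalty at a cost independent of $d$. From a near-optimal mean-field fit, the worst-case cost approaches $d^2$ as the accuracy increases, whatever weights or subsampling scheme are used. A faster general method needs further information, such as gradients or posterior correlations.

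---

## Appendix

The lower bounds compare two random covariance matrices whose eigenvalue distributions have matching moments. We exchange the eigenvalues one at a time. Lemma 5 bounds the effect of one exchange, using Lemma 4 to control adaptivity. Standard Gaussian and spherical concentration, net arguments and sample covariance bounds are used as in Vershynin (2018). For matrices, $\|\cdot\|$ is the operator norm.

### A. Row queries

**Definition 1.** A *row query* to a matrix $Z\in\mathbb R^{n\times D}$ with rows $z_i^\top$ is a pair $(i,a)$, answered by $z_i^\top a$. A *strategy* makes $N$ queries, each a measurable function of the earlier answers. For a finite signed measure $\alpha$ on $\mathbb R^{n\times D}$, let $\|\alpha\|_{\rm ad}$ be the supremum, over strategies, of the total variation norm of the image of $\alpha$ under the map from $Z$ to the answers. Define $\|\alpha\|_{\rm na}$ using fixed queries only.

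Randomized strategies are handled by conditioning on the seed. In this section $n\le D^{O(1)}$ and $1\le N\le D^{2-\delta}$ for a fixed $\delta>0$. Put

$$\rho=\sqrt N/D.$$

Write $\xi\prec a$ if $\|\xi\|_{L^p}\le K_{p,\zeta}D^\zeta a$ for all $p\ge1$ and $\zeta>0$, uniformly over strategies. This relation is preserved by products, conditional expectations and sums of polylogarithmically many terms.

We use two martingale inequalities.

**(M1)** Let $\xi_t$ be standard normal given the past, let $A_t$ be predictable $D\times D$ matrices, and put $V=\|\sum A_tA_t^\top\|+\|\sum A_t^\top A_t\|$. Then

$$\mathbb P\Big(\big\|\sum\xi_tA_t\big\|\ge x,\ V\le v\Big)\le2De^{-x^2/(2v)}.$$

This is the master tail bound of Tropp (2011), applied to the symmetric dilation. In particular, $V\prec v$ implies $\|\sum\xi_tA_t\|\prec\sqrt v$. The same holds for scalar coefficients.

**(M2)** For nonnegative variables $w_t$, a filtration $(\mathcal F_t)$ and $p\ge1$, we have $\|\sum\mathbb E[w_t\mid\mathcal F_{t-1}]\|_{L^p}\le K_p\|\sum w_t\|_{L^p}$ (Burkholder et al., 1972).

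Let $G_1,\dots,G_{2J}$ be independent standard Gaussian $n\times D$ matrices, with $J$ fixed. Suppose that each query is answered for all $2J$ matrices, one after another, and may depend on all answers to earlier queries. By Gram–Schmidt, we may take the queries to each row to be orthonormal, discarding redundant ones.

By induction on the answers, each new answer is standard normal given the past, and the matrices remain conditionally independent. Let $\Pi_i$ project onto the span of all queries to row $i$, and put $\tau_i=\operatorname{rank}\Pi_i$. Then $\sum_i\tau_i\le N$. The final conditional mean $Y_b$ of $G_b$ is obtained by applying $\Pi_i$ to row $i$. For every function $F$ that is linear in each argument,

$$\mathbb E[F(G_1,\dots,G_{2J})\mid\text{answers}]=F(Y_1,\dots,Y_{2J}).\tag{6}$$

The same identity holds at intermediate times, with the current conditional means.

**Lemma 4.** *Put $M_j=Y_{2j-1}^\top Y_{2j}/D$. For $l\le J$,*

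$$\|M_1\cdots M_l\|\prec\rho^{\lfloor l/2\rfloor},\qquad \operatorname{tr}(M_1\cdots M_l)\prec\rho^{\lceil l/2\rceil}.$$

*For fixed queries, $\operatorname{tr}(M_1\cdots M_l)\prec\rho^l$. The bounds hold for any order of the factors.*

*Proof.* **Step 1: submatrices.** Let $Y$ be one of the $Y_b$. Let $Y^{\le\tau}$ use only the first $\tau$ queries to each row, and let a subscript $R$ restrict a matrix to the rows in $R$.

For a fixed unit vector $w\in\mathbb R^n$, the vector $U=(Y^{\le\tau})^\top w$ is a sum of conditionally Gaussian increments. Their total covariance $V=\sum_iw_i^2\Pi_i^{\le\tau}$ satisfies $V\preceq I$ and $\operatorname{tr}V\le\tau$. Following the method of mixtures (see Abbasi-Yadkori et al., 2011), integrate the identity $\mathbb E\exp(u^\top U-u^\top Vu/2)=1$ over $u\sim N(0,I)$. This gives

$$\mathbb E\big[\det(I+V)^{-1/2}e^{U^\top(I+V)^{-1}U/2}\big]=1,\qquad\text{so}\qquad \mathbb Ee^{\|U\|^2/4}\le e^{\tau/2}.$$

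For each row set of size $s$, take a $1/2$-net of the unit vectors supported on it. These nets contain at most $(5n)^s$ points in total. A union bound over the points, $s$ and $\tau\le D$ yields

$$K_1:=\max_{b,\,\tau\ge1,\,R}\frac{\|Y^{\le\tau}_{b,R}\|^2}{\tau+|R|}\prec1.\tag{7}$$

In particular, a row has squared norm at most $2K_1j$ after $j$ queries, and $\|Y_b\|_F^2\prec N$.

**Step 2: rows with few queries.** Put $\tau_0=\lfloor\sqrt N\rfloor$. The matrix $(Y_1^{\le\tau_0})^\top Y_2^{\le\tau_0}$ is the final value of a martingale. Its increments are $\xi\,az^\top$ or $\xi\,za^\top$, where $\xi$ is the new answer, $a$ is the query vector and $z$ is the current row of the other matrix. For each of the two types of increment, the sums in (M1) satisfy

$$\Big\|\sum\|z\|^2aa^\top\Big\|\le2K_1\Big\|\sum_i\tau_i\Pi_i\Big\|\le2K_1N,$$

$$\Big\|\sum zz^\top\Big\|\le K_1\sum_{j\le\tau_0}\big(j+\#\{i:\tau_i\ge j\}\big)\le2K_1N.$$

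For the second bound, group the increments by their position $j$ among the queries to their row, and apply (7). By (M1), the martingale has norm $\prec\sqrt N$.

At most $\sqrt N$ rows have $\tau_i>\tau_0$. By (7), their contribution to this martingale also has norm $\prec\sqrt N$. Subtracting it, we find that the rows with $\tau_i\le\tau_0$ contribute a matrix of norm $\prec\sqrt N$ to $Y_1^\top Y_2$.

**Step 3: rows with many queries.** Split the remaining rows into the $O(\log D)$ sets

$$R_\tau=\{i:\tau<\tau_i\le2\tau\},\qquad \tau=\tau_0,2\tau_0,4\tau_0,\ldots<D.$$

We have $|R_\tau|\le N/\tau\le4\tau$ and $|R_\tau|\le D$. Hence (7) gives $\|Y_{b,R_\tau}\|\prec\sqrt\tau$. Together with Step 2, this shows that $\|M_j\|\prec1$.

For fixed unit vectors $w,w'$, the variable $w^\top G_2G_3^\top w'$ is an inner product of independent standard Gaussian vectors in $\mathbb R^D$. Its absolute value exceeds a constant times $\sqrt{Dx}+x$ with probability at most $2e^{-x}$. The nets from Step 1 therefore give

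$$\max_{1\le|R|,|R'|\le D}\frac{\|G_{2,R}G_{3,R'}^\top\|}{\sqrt{D(|R|+|R'|)}}\prec1.$$

The sets $R_\tau$ are functions of the answers. By (6) and Jensen's inequality,

$$\|Y_{2,R_\tau}Y_{3,R_{\tau'}}^\top\|\prec\sqrt{DN/\min(\tau,\tau')}.$$

It follows that

$$\|Y_{1,R_\tau}^\top Y_{2,R_\tau}Y_{3,R_{\tau'}}^\top Y_{4,R_{\tau'}}\|\prec\sqrt{DN\max(\tau,\tau')}\le D\sqrt N.$$

Products containing a factor from Step 2 obey the same bound. Thus $\|M_1M_2\|\prec\rho$, and likewise for any two distinct factors. Pairing consecutive factors proves the first claim.

**Step 4: traces.** Let $\Phi=\operatorname{tr}(M_1\cdots M_l)$, and let $\Gamma_b\in\mathbb R^{n\times D}$ be its gradient with respect to $Y_b$. By cyclicity of the trace, Step 1 and the first claim,

$$\|\Gamma_b\|_F\prec\frac{\sqrt N}{D}\,\rho^{\lfloor(l-1)/2\rfloor}=\rho^{\lceil l/2\rceil}.$$

Evaluate $\Phi$ at the current conditional means, starting from zero. By (6), when $G_b$ answers the query $(i,a)$ with $\xi$, the increment is $\xi\,\mathbb E[e_i^\top\Gamma_ba\mid\text{past}]$, where $e_i$ is the $i$th coordinate vector. The matrices $e_ia^\top$ of the different queries are orthonormal, so

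$$\sum_{(i,a)}(e_i^\top\Gamma_ba)^2\le\|\Gamma_b\|_F^2.$$

By Jensen's inequality and (M2), the conditional variances of the increments have sum $\prec\rho^{2\lceil l/2\rceil}$. Now (M1) proves the second claim.

For fixed queries, expand $\Phi$ over the row used in each $M_j$. Different tuples of rows give orthogonal terms. With $i_{l+1}=i_1$,

$$\mathbb E\Phi^2=D^{-2l}\sum_{i_1,\dots,i_l}\prod_{j=1}^l\operatorname{tr}(\Pi_{i_j}\Pi_{i_{j+1}})\le D^{-2l}\Big(\sum_i\tau_i\Big)^l\le\rho^{2l}.$$

All $L^p$ norms of a Gaussian polynomial of fixed degree are comparable, so $\Phi\prec\rho^l$. ∎

**Lemma 5.** *Let $P_\lambda$ be the law of $G+\sqrt{\lambda/D}\,sg^\top$, where $G\in\mathbb R^{n\times D}$, $s\in\mathbb R^n$ and $g\in\mathbb R^D$ are independent and standard Gaussian. Let $\mu_+,\mu_-$ be probability measures on a fixed interval $[0,\Lambda]$ whose moments agree through order $k-1$. Then $\alpha=\int P_\lambda\,d(\mu_+-\mu_-)$ satisfies*

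$$\|\alpha\|_{\rm ad}\le D^{o(1)}\rho^{\lceil k/2\rceil},\qquad\|\alpha\|_{\rm na}\le D^{o(1)}\rho^k.$$

*Proof.* At $T\in\mathbb R^{n\times D}$, the Fourier transform of $P_\lambda$ is $e^{-\|T\|_F^2/2}\varphi_\lambda$, where

$$\varphi_\lambda=\mathbb Ee^{-\lambda g^\top Wg/2},\qquad W=T^\top T/D.$$

Consider expressions of the form

$$\prod_a\operatorname{tr}(W^{l_a})\;\mathbb E\Big[\prod_b(g^\top W^{m_b}g)\,e^{-\lambda g^\top Wg/2}\Big],\tag{8}$$

and call $J=\sum l_a+\sum m_b$ the degree. The derivative $\partial_\lambda^k\varphi_\lambda$ is a multiple of such an expression, with $k$ factors and degree $k$.

Apply Gaussian integration by parts to the first quadratic factor:

$$\mathbb E[(g^\top W^mg)\Psi(g)]=\operatorname{tr}(W^m)\,\mathbb E\Psi(g)+\mathbb E[(W^mg)^\top\nabla\Psi(g)].$$

In each resulting term, that factor becomes a trace, merges with another quadratic factor, or becomes $-\lambda g^\top W^{m+1}g$. The first two outcomes keep the degree and reduce the number of quadratic factors. The third keeps that number and raises the degree by one.

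Repeat until no quadratic factor remains or the degree reaches a constant $J_0$, chosen below. This writes $\partial_\lambda^k\varphi_\lambda$ exactly as a sum of boundedly many expressions (8), with coefficients bounded on $[0,\Lambda]$. Each has at most $k$ factors and degree at least $k$.

Fix one of them. In the product of its trace and quadratic factors, replace the $j$th occurrence of $W$ by $T_{2j-1}^\top T_{2j}/D$. This defines a multilinear function $F_g(T_1,\dots,T_{2J})$. Put $G=(2J)^{-1/2}\sum_bG_b$, and define a signed measure by

$$\nu(A)=(-2J)^J\,\mathbb E\Big[F_g(G_1,\dots,G_{2J})\,\mathbf 1\{G+\sqrt{\lambda/D}\,sg^\top\in A\}\Big].$$

Since

$$\mathbb E\big[G_be^{\mathrm i\langle T,G_b\rangle/\sqrt{2J}}\big]=\frac{\mathrm iT}{\sqrt{2J}}\,e^{-\|T\|_F^2/(4J)},$$

the Fourier transform of $\nu$ is $e^{-\|T\|_F^2/2}$ times (8).

Run any strategy on $G+\sqrt{\lambda/D}\,sg^\top$. Condition on $s$, $g$ and the answers of all the $G_b$ to its queries. These determine the answers the strategy sees. By (6), the image of $\nu$ has total variation norm at most

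$$(2J)^J\,\mathbb E|F_g(Y_1,\dots,Y_{2J})|.$$

Lemma 4 applies given $s$ and $g$. If the expression contains only traces, the bound is $D^{o(1)}\rho^{\sum\lceil l_a/2\rceil}\le D^{o(1)}\rho^{\lceil k/2\rceil}$. For fixed queries it is at most $D^{o(1)}\rho^k$.

Otherwise the degree is $J_0$. Since $\|g\|^2\prec D$, every factor of degree $m$ is $\prec D\rho^{(m-1)/2}$, and the bound is $D^{k+o(1)}\rho^{(J_0-k)/2}$. As $\rho\le D^{-\delta/2}$, a large enough constant $J_0$ makes this $O(\rho^k)$.

Finally, Taylor's formula and the matching moments give

$$\int\varphi_\lambda\,d(\mu_+-\mu_-)=\int\!\!\int_0^\lambda\frac{(\lambda-t)^{k-1}}{(k-1)!}\,\partial_t^k\varphi_t\,dt\;d(\mu_+-\mu_-)(\lambda).$$

By uniqueness of Fourier transforms, $\alpha$ is the corresponding integral of the measures above. The triangle inequality completes the proof. ∎

We now define the two designs. Fix $\eta\in(0,1)$ with $2\eta<\kappa-1$. Let $\mu_\pm$ be probability measures on $[0,\kappa-1-2\eta]$ whose moments agree through order $k-1\ge1$. Put $D=\lceil\eta d\rceil$ and

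$$C=\eta I+\sum_{j=1}^{d-D+1}\lambda_j\chi_j\,u_ju_j^\top.\tag{9}$$

Here the $u_j$ are columns of a Haar orthogonal matrix, $\lambda_j\sim\mu_\pm$ and $\chi_j\sim\chi^2_D/D$. The matrix and all these scalars are independent.

With probability tending to one, $\|C\|\le\kappa-1-\eta/2$. The spectral distribution of $C$ converges to $F_\pm$, the mixture of a point mass at $\eta$, with weight $\eta$, and the law of $\eta+\lambda_1$. The number $c=\mathbb E\operatorname{tr}C/d$ is the same for both signs.

**Lemma 6.** *Given $C$ from (9), let $Z$ have $n\le d^{O(1)}$ independent $N(0,C)$ rows. For $N\le d^{2-\delta}$, the laws of the answers to $N$ row queries under the two signs are within total variation distance*

$$d^{1+o(1)}(\sqrt N/d)^{\lceil k/2\rceil}.$$

*For fixed queries, the exponent $\lceil k/2\rceil$ can be replaced by $k$.*

*Proof.* Change the law of one $\lambda_j$ at a time. When changing $\lambda_j$, condition on the other triples $(\lambda_{j'},\chi_{j'},u_{j'})$ in (9), and on the components of the rows of $Z$ along these $u_{j'}$. The law of these variables does not involve $(\lambda_j,\chi_j)$, and given the $u_{j'}$ they are independent of $u_j$.

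The orthogonal complement of the $u_{j'}$ has dimension $D$. In it, $\sqrt{\chi_j}\,u_j$ is distributed as $g/\sqrt D$. Given $\lambda_j$, the remaining part of $Z/\sqrt\eta$ therefore has law $P_{\lambda_j/\eta}$. Each answer for $Z$ is a known number plus the answer to one row query to this part. Apply Lemma 5 and sum over at most $d$ changes. ∎

### B. Proof of Proposition 1

**The expansion (2).** Since $n/d\to\infty$, we have $\|H-C\|=o_P(1)$. The Gaussian quadratic forms $nx_i^\top(I+C)^{-1}x_i$ have mean $\operatorname{tr}f(C)$ and maximal deviation $O_P(\sqrt{d\log n})$. Hence

$$\max_i|nh_i-\operatorname{tr}f(C)|=o_P(d).$$

The matrix $K=X(I+H)^{-1}X^\top$ has rank at most $d$ and satisfies $0\preceq K\preceq I$. Thus $r-e=(I-K)X\theta_0-Ke$ has norm $O_P(\sqrt d)$, and $\|r\|^2/n\to1$ in probability. Substitution in (1) gives (2). All these bounds are uniform over instances.

**Upper bounds.** Let the $\hat\Sigma_a$ be independent averages of $L\le d$ matrices $uu^\top$, with independent $u\sim N(0,\Sigma)$. Suppose that $\Sigma$ and the $B_a$ are deterministic and have bounded norms. We claim that

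$$\big\|\operatorname{tr}(\hat\Sigma_1B_1\cdots\hat\Sigma_lB_l)-\operatorname{tr}(\Sigma B_1\cdots\Sigma B_l)\big\|_{L^2}=O\big((d/L)^{l/2}\big).\tag{10}$$

Expand in $\Delta_a=\hat\Sigma_a-\Sigma$. After relabeling, each nonconstant term is $\operatorname{tr}(\Delta_1A_1\cdots\Delta_jA_j)$, with $j\le l$ and $\|A_a\|=O(1)$. Its second moment depends only on the covariances of the $\Delta_a$. We may therefore replace $\Delta_a$ by

$$(u_aw_a^\top+w_au_a^\top)/\sqrt{2L},$$

where the $u_a,w_a$ are independent $N(0,\Sigma)$, since this matrix has the same covariance. The trace becomes $(2L)^{-j/2}$ times a sum of $2^j$ products. Each product consists of $j$ independent bilinear forms with second moments $O(d)$. This proves (10).

For $L=\lceil d^{1-2/p}\log d\rceil$ and $l\le p$, the bound in (10) is $o(d)$. For the adaptive estimator, condition on $\hat C$, which is independent of the recovered rows and satisfies $\|\hat C-C\|=o_P(1)$. Both estimators thus recover $\operatorname{tr}C^j$ to $o_P(d)$ for every $j\le k$.

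By (2) and (3), their error is at most $\varepsilon_kd+o_P(d)$. They use $O(Ld\log d)=d^{2-2/p+o(1)}$ evaluations, with $p=k$ and $p=\lceil k/2\rceil$ respectively.

**The hard instances.** This paragraph and the next need only $d=O(n)$ and $n\le d^{O(1)}$. Draw $C$ from (9) and $X$ as in (i). Then take

$$\theta_0\mid X,C\sim N(0,2I+H),\qquad y=X\theta_0+e,\qquad q=N\big(\bar\theta,(1+c)^{-1}I\big).$$

We have $\|\theta_0\|^2\le(\kappa+1)d+o_P(d)$. The ELBO of $q$ falls short of the mean-field optimum by

$$\frac12\sum_j(t_j-1-\log t_j),\qquad t_j=\frac{1+H_{jj}}{1+c}\ge\frac1{1+c}.$$

Orthogonal invariance gives $\mathbb EH_{jj}=c$. The eigenvalues of $C$, its eigenvectors and the sampling of $X$ each contribute $O(1/d)$ to the variance of $H_{jj}$. The expected shortfall is therefore $O(1)$.

So the bounds in (i)–(iii) hold with probability tending to one. When one fails, replace $C$ by $0$, $\theta_0$ by $0$, or $q$ by the optimum, at the corresponding stage. This gives a mixture of instances and changes the law by $o(1)$ in total variation. We may thus work with the unmodified law.

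**Reduction to row queries.** Given $(C,X)$, the vector $y$ is centered Gaussian with covariance

$$I+X(2I+H)X^\top=(I+XX^\top)^2.$$

Hence $r\sim N(0,I_n)$ is independent of $(C,X)$. Condition on $r$, which determines the free likelihood values.

Take a balanced binary tree with leaves $1,\dots,n$. For each internal node, whose two children have leaf sets $A$ and $B$, form the vector

$$r_A/\|r_A\|^2-r_B/\|r_B\|^2,$$

where $r_A$ is $r$ with the entries outside $A$ set to zero. These vectors are orthogonal to each other and to $r$. After normalization, they complete $r/\|r\|$ to an orthogonal matrix $Q$ with first column $r/\|r\|$ and $O(\log n)$ nonzero entries in each row.

Given $C$ and $r$, the matrix $Z=\sqrt n\,Q^\top X$ has independent $N(0,C)$ rows. Moreover,

$$\bar\theta=\frac{\|r\|}{\sqrt n}\,z_1,\qquad \ell_i(\bar\theta+a)=-\frac12\log2\pi-\frac12\Big(r_i-\frac1{\sqrt n}\sum_jQ_{ij}z_j^\top a\Big)^2.$$

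A procedure with $N$ evaluations, including its input $q$, can therefore be simulated with $d+O(N\log n)$ row queries to $Z$. If the procedure is non-adaptive, these queries are fixed given $r$ and the seed.

**Separation.** We use the duality between moment matching and approximation (Lepski et al., 1999). For a continuous function on a compact interval, there are two probability measures with equal moments through order $k-1$ whose integrals of the function differ by twice its best uniform approximation error of degree $k-1$.

Choose $\mu_\pm$ in this way for $f(\eta+\cdot)$. By Chebyshev's formula, $|\int f\,dF_+-\int f\,dF_-|\to2\varepsilon_{k-1}$ as $\eta\to0$. Fix $\eta$ so that this difference exceeds $2\varepsilon$. By (2), the limits of $(\mathrm{elpd}_{\rm loo}-\mathrm{plpd})/d$ under the two signs are more than $2\varepsilon$ apart.

Let $p=k$ in part (a) and $p=\lceil k/2\rceil$ in part (b), so that $p\ge3$. If $N\le d^{2-2/p-\delta}$, the simulation uses at most $d^{2-2/p-\delta'}$ queries for some $\delta'>0$. By Lemma 6, the two laws of the estimate minus the plpd are within total variation distance $d^{-p\delta'/2+o(1)}\to0$. The two success probabilities then sum to at most $1+o(1)$, so they cannot both be at least $2/3$. ∎

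*Remark.* The worst case over $\theta_0$ matters. If $\theta_0$ is drawn from the prior, then $\mathbb E[\|\bar\theta\|^2\mid X]=p_{\rm eff}$, an identity related to the evidence framework of MacKay (1992).

### C. Proof of Proposition 2

We may assume $\delta<1$. Choose $k$ with $\delta\lceil k/2\rceil>2$, and fix any admissible $\eta$. Let $\mu_\pm$ be the normalized positive and negative parts of the $k$th finite difference on $k+1$ equally spaced points of $[0,\kappa-1-2\eta]$. Their moments agree through order $k-1$. They give different integrals to every smooth function whose $k$th derivative never vanishes.

Use the instances and the reduction of Appendix B. By Lemma 6, the two laws of the estimate minus the plpd are within $o(1)$ in total variation. It remains to separate the targets.

By the Marchenko–Pastur equation (Silverstein & Bai, 1995), $n^{-1}\operatorname{tr}(I+XX^\top)^{-1}$ converges in probability to a number $\omega_\pm\in(0,1]$ satisfying

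$$1-\omega_\pm=\gamma\int\frac{t\omega_\pm}{1+t\omega_\pm}\,dF_\pm(t).$$

For $\omega>0$, the $k$th derivative of $t\mapsto t\omega/(1+t\omega)$ never vanishes. Hence $\omega_+\ne\omega_-$.

The numbers $1-h_i$ are the diagonal entries of $(I+XX^\top)^{-1}$. This matrix has norm at most one and an orthogonally invariant law, so concentration on the sphere gives $\max_i|1-h_i-\omega_\pm|=o_P(1)$. Since $r\sim N(0,I_n)$, equation (1) gives

$$\frac{\mathrm{elpd}_{\rm loo}-\mathrm{plpd}}n\longrightarrow\frac12\Big(\log\omega_\pm+1-\frac1{\omega_\pm}\Big)$$

in probability. The right side is strictly increasing in $\omega_\pm$. Any $\varepsilon$ smaller than half the distance between the two limits proves the claim. ∎

### D. Proof of Proposition 3

**(a)** Apply (10) with $\Sigma=I$, all $B_a=H$ and $L=\lceil d^{1-2/k}\log d\rceil$. The statistic depends only on the numbers $u^\top Hu'=\sum_i(x_i^\top u)(x_i^\top u')$ for $kL$ simulated Gaussian vectors. By (4), these are obtained from the $2kL$ parameter values $\bar\theta\pm u$. We recover $\operatorname{tr}H^j$ to $o_P(d)$ for $j\le k$, and hence $p_{\rm eff}$ to $\varepsilon_kd+o_P(d)$.

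**(b)** We construct data sets on which the exact mean-field fit is always the same.

*A matrix with constant diagonal.* Take $\eta$ and $\mu_\pm$ from the separation step of Appendix B. Let $\beta$ be a power of two of order $\log^4d$, and put $\beta'=\lceil\log^3d\rceil$ and $d'=\lfloor d/\beta\rfloor$.

Take $\beta-\beta'$ independent copies $Z_b$ of the matrix in Lemma 6, all with the same sign, in dimension $d'$ and with $m=\lceil d'\log d'\rceil$ rows. Let $c$ be the corresponding mean eigenvalue, and put $A_b=Z_b^\top Z_b/m$. With probability tending to one, simultaneously for all $b$,

$$\|A_b\|\le\kappa-1,\qquad\Big|\frac{\operatorname{tr}A_b}{d'}-c\Big|\le d^{-1/3},\qquad\frac{\operatorname{tr}f(A_b)}{d'}=\int f\,dF_\pm+o(1).$$

Given their spectra, the matrices $A_b-(\operatorname{tr}A_b/d')I$ are independent and centered, by orthogonal invariance. The matrix Hoeffding inequality (Tropp, 2012) states that a sum of at most $\beta$ independent centered symmetric $d'\times d'$ matrices of norm at most $\kappa$ has norm above $x$ with probability at most $2d'e^{-x^2/(8\beta\kappa^2)}$. Therefore

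$$A_*=cI-\frac1{\beta'}\sum_b(A_b-cI)\qquad\text{satisfies}\qquad\|A_*-cI\|=o_P(1).$$

Form the block diagonal matrix consisting of the $A_b$ and $\beta'$ copies of $A_*$. Its blocks average to exactly $cI$. Conjugate it by $O\otimes I_{d'}$, where $O$ is an orthogonal Hadamard matrix of order $\beta$, with entries $\pm\beta^{-1/2}$. Every diagonal block of the result is $cI$. Add a further block $cI$ to reach dimension $d$, and call the result $H$.

All diagonal entries of $H$ equal $c$. With probability tending to one, $0\preceq H\preceq(\kappa-1)I$ and $\operatorname{tr}f(H)/d=\int f\,dF_\pm+o(1)$. On the exceptional event, replace $H$ by $cI$.

*The data.* Fix $y\in\{-1,1\}^n$. Put $X=UH^{1/2}$, where $U$ is an independent, uniformly distributed matrix with $d$ orthonormal columns in $y^\perp$. Then $\bar\theta=0$ and $r=y$, and the exact mean-field optimum is $N(0,(1+c)^{-1}I)$. The free inputs are therefore constant. Also, $\max_ih_i\le\max_i(UU^\top)_{ii}=o_P(1)$, so (1) gives

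$$\mathrm{elpd}_{\rm loo}=\mathrm{plpd}-p_{\rm eff}+o_P(d).$$

For either target, the values under the two signs concentrate at points more than $2\varepsilon d$ apart.

*Indistinguishability.* Let the procedure see the whole vector $X\theta_t$ at each of its $S$ parameter values. Given $H$ and the earlier answers, this vector is a linear combination of those answers plus a uniformly oriented vector orthogonal to them and to $y$. The coefficients and the length are determined by the numbers $\theta_s^\top H\theta_{s'}$ with $s,s'\le t$. The answers can thus be simulated from these numbers.

These numbers are in turn determined by the compressions of the $A_b$ to one subspace of $\mathbb R^{d'}$. That subspace is spanned by the blocks of the vectors $(O^\top\otimes I)\theta_s$, ignoring the padding, and has dimension at most $\beta S$.

Reveal an orthonormal basis of this subspace one vector at a time. Given the compressions so far, the joint law of the $A_b$ is invariant under simultaneous conjugation by any orthogonal matrix fixing the earlier vectors. By induction, the compressions have the same law as if the first coordinate vectors had been chosen.

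They can therefore be simulated from the first $\beta S$ columns of each $Z_b$. For $S\le d^{1-2/k-\delta}$, this takes $m\beta S\le d^{2-2/k-\delta+o(1)}$ fixed row queries per block. By Lemma 6, the two laws of everything the procedure sees are within total variation distance $\beta d^{-k\delta/2+o(1)}+o(1)\to0$. The two success probabilities sum to at most $1+o(1)$, so some data set has failure probability at least $1/2-o(1)$. ∎
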